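# Multiplicative Q-Learning: Minimax Regret in Linear MDPs with Finitely Many Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time reinforcement learning algorithm for linear MDPs whose sample complexity is linear, rather than quadratic, in the feature dimension $d$. With $A$ actions, horizon $H$ and $K$ episodes, its regret is $O(\sqrt{dH^3K\iota})+d\cdot\mathrm{poly}(H,\iota)$, where $\iota=\log(AdHK)$. We also prove a lower bound of order $\sqrt{dH^3K\log A}$. The best earlier upper bounds are of order $d\sqrt{H^3K}$, so they are tight only when the number of actions is essentially exponential in $d$. The main component of the algorithm is a multiplicative policy update under which the geometric mean of the value functions is almost feasible for the dual linear program of the MDP. The guarantees need no concentrability condition, no simulator and no bound on the norms of the features or parameters.

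## 1 INTRODUCTION

Linear function approximation is meant to replace the number of state-action pairs by the number of features in the cost of reinforcement learning (RL). Existing theory does not quite achieve this. A tabular Markov decision process (MDP) with $d$ state-action pairs can be learned with regret $\widetilde O(\sqrt{dH^3K})$ (Azar et al., 2017; Zhang et al., 2024). For a linear MDP with $d$ features, the best known rate is $\widetilde O(d\sqrt{H^3K})$ (He et al., 2023; Agarwal et al., 2023), which corresponds to $d^2$ samples instead of $d$. This rate is usually called minimax optimal, but the matching lower bound uses $2^{\Omega(d)}$ actions (Zhou et al., 2021). It says nothing about action sets small enough to enumerate.

Our starting point is the Q-REPS algorithm of Bas-Serrano, Curi, Krause and Neu (2021). It derives a convex evaluation loss and an explicit policy update from the linear programming (LP) formulation of optimal control. Its guarantee for linear MDPs is a sample complexity of order $d^2/\varepsilon^4$, stated under a concentrability condition and a boundedness assumption on the Q-functions. Its authors asked whether these conditions can be removed and the guarantee tightened.

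We show that a method with the same two ingredients attains the optimal rate without either condition. Our algorithm, Multiplicative Q-Learning (MQL), has leading regret term $\sqrt{dH^3K\log(AdHK)}$, and its lower-order term is also linear in $d$ up to logarithms. When $A$ is polynomial in $d$, this improves the known regret by a factor of $\sqrt d$ and the known sample complexity by a factor of $d$, again up to logarithms.

Two ideas are responsible for the improvement. First, multiplying the policy by its Q-function finds a nearly optimal exploration design in a number of rounds that grows only logarithmically with $d$. We can therefore afford fresh data whenever the regression target changes, and confidence intervals are needed only for one value function and one state-action pair at a time. Second, no learner can distinguish a linear MDP from a random linear MDP with polynomially many states. Intervals of this pointwise kind are therefore sufficient, however large the state space is.

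**Related Work.** Linear MDPs were introduced by Yang and Wang (2019) and Jin et al. (2020). The latter gave an efficient algorithm with regret $\widetilde O(d^{3/2}H^2\sqrt K)$, and Zanette et al. (2020) saved a factor of $\sqrt d$ with an intractable one. The bounds of He et al. (2023) and Agarwal et al. (2023) have additive terms of order $d^7$ and $d^6$. Sample complexity linear in $d$ was known with a simulator and anchor states (Yang and Wang, 2019), and for linear bandits with finitely many actions (Auer, 2002; Chu et al., 2011). We know of no such result for online learning in general linear MDPs. Recent work on linear Bellman completeness (Mhammedi et al., 2026; Fan, 2026) addresses the different question of efficient learning in a larger model.

The closest algorithm is the optimistic natural policy gradient method of Liu et al. (2023), which also explores with fresh on-policy data and needs $\widetilde O(d^2/\varepsilon^3)$ samples. Wagenmaker and Jamieson (2022) used experimental design over policies. Our policy update is reward-weighted regression (Dayan and Hinton, 1997; Peters and Schaal, 2007), and our analysis of it extends to MDPs an argument of Cohen et al. (2019) for computing John ellipsoids. We also use action elimination (Even-Dar et al., 2006), reference value functions (Sidford et al., 2018), and an induction in the style of Agarwal et al. (2014). The reduction of the state space is related to coverability (Xie et al., 2023) and to the emulators of Golowich et al. (2024).

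**Notation.** We write $z=(x,a)$ for state-action pairs. Operations on functions and inequalities between them are pointwise. The symbol $\lesssim$ hides universal constants, $\Lambda^\dagger$ is the pseudoinverse of $\Lambda$, and $\mathrm{clip}_I$ is the projection onto an interval $I$.

## 2 BACKGROUND

Consider an MDP with a finite but arbitrarily large state space $\mathcal X$, with $A\ge2$ actions and horizon $H$. An episode starts at $x_1\sim\nu$. At stage $h$, the learner selects $a_h$, observes the reward $r_h(x_h,a_h)\in[0,1/H]$, and moves to $x_{h+1}\sim P_h(\cdot|x_h,a_h)$. We write $(P_hf)(z)$ and $(\mathrm{Var}_hf)(z)$ for the mean and variance of $f$ under $P_h(\cdot|z)$. The learner does not know $\nu$, $r$ or $P$. The following assumption is in force throughout.

**Assumption 1 (Linear MDP).** There are known features $\varphi_h(z)\in\mathbb R^d$ and unknown vectors $\omega_h(x'),\vartheta_h\in\mathbb R^d$ such that $P_h(x'|z)=\langle\varphi_h(z),\omega_h(x')\rangle$ and $r_h(z)=\langle\varphi_h(z),\vartheta_h\rangle$.

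Summing over $x'$ shows that the constant function $1$ is linear in $\varphi_h$. In particular, $\varphi_h(z)\neq0$.

For a policy $\pi$ and functions $g=(g_h)_{h\le H}$, let $\langle\mu^\pi,g\rangle=\sum_h\mathbb E^\pi[g_h(z_h)]$. The occupancy measure $\mu^\pi$ thus has mass $H$. The normalized return is $R(\pi)=\langle\mu^\pi,r\rangle\in[0,1]$. Fix a deterministic policy $\pi^*$ that is optimal at every stage and state, with value functions $Q^*$ and $V^*$, and put $\Delta(\pi)=R(\pi^*)-R(\pi)$. A learner that plays $\pi^{(t)}$ in episode $t$ has regret
$$\mathrm{Reg}_K=H\cdot\mathbb E\Big[\sum_{t=1}^K\Delta(\pi^{(t)})\Big].$$
The factor $H$ restores the customary scale, in which each reward lies in $[0,1]$.

The optimal return is the value of the dual LP
$$\text{minimize }\langle\nu,V_1\rangle\quad\text{s.t.}\quad Q_h\ge r_h+P_hV_{h+1},\qquad V_h(x)\ge Q_h(x,a).\tag{1}$$
Here and below, all value functions vanish at stage $H+1$. The *slack* of $V$ is $c_h(x,a)=V_h(x)-r_h(x,a)-(P_hV_{h+1})(x,a)$. By telescoping,
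$$\langle\mu^\pi,c\rangle=\langle\nu,V_1\rangle-R(\pi).\tag{2}$$

**Logistic Q-learning.** Q-REPS regularizes the primal of the discounted version of (1). It fits $Q_k$ on data from the current policy and updates $\pi_{k+1}\propto\pi_ke^{\alpha Q_k}$. It has no exploration mechanism, which is why its analysis assumes concentrability.

**Optimistic least squares.** The method of Jin et al. (2020) and its successors explore by adding bonuses, and they reuse all past data. Their confidence sets are ellipsoids that hold in all directions at once. These have radius at least $\sqrt d$, and summing the bonuses costs another factor of $\sqrt d$.

**Our contribution.** We keep the on-policy structure of Q-REPS, but use the policy updates to maximize uncertainty. This gives a data-collection design that is fixed before the data are drawn, and so avoids the first factor of $\sqrt d$.

## 3 MULTIPLICATIVE Q-LEARNING

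The algorithm maintains a nonempty set of *admissible* actions at each stage and state. A policy is admissible if it uses only these actions. Starting from the uniform admissible policy $\pi_1$, and given positive functions $Q_k$, we set
$$V_{k,h}(x)=\sum_a\pi_{k,h}(a|x)Q_{k,h}(x,a),\qquad\pi_{k+1,h}(a|x)=\pi_{k,h}(a|x)\frac{Q_{k,h}(x,a)}{V_{k,h}(x)}.\tag{3}$$

**Proposition 1.** *Let $\rho_1,\dots,\rho_J\ge0$ be reward functions with geometric mean $\tilde\rho=(\prod_k\rho_k)^{1/J}$. Suppose that $Q_{k,h}\ge\rho_{k,h}+P_hV_{k,h+1}$ for all $k,h$. Then every admissible $\pi$ satisfies*
$$\langle\mu^\pi,\tilde\rho\rangle\le A^{H/J}\cdot\frac1J\sum_{k=1}^J\langle\nu,V_{k,1}\rangle.$$

All omitted proofs are in Appendix A. The bound has no additive error, so $H\log A$ iterations give a constant-factor guarantee however small the values are. We will let $\rho_k$ measure the uncertainty left by $n$ episodes of $\pi_k$. Under $\pi_k$ itself this uncertainty is always $O(d/n)$ per stage, and Proposition 1 transfers the bound to all policies.

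For the rest of the paper, put
$$S=64d^4H^3K^5,\qquad m=32\big\lceil\log\big(14K^2HA(S+1)\big)\big\rceil,$$
so that $m$ is of order $\iota=\log(AdHK)$. Appendix A.2 defines an event $\mathcal G$ that has probability at least $1-1/K$ when $|\mathcal X|\le S+1$. Propositions 2–4 hold on $\mathcal G$ for all subroutine calls completed within $K$ episodes. Section 4 removes the restriction on $|\mathcal X|$.

### 3.1 Policy evaluation via medians of least-squares fits

A *target* at stage $h$ is a variable $y\in[0,1]$ of the form $f(x_{h+1})$ or $r_h(z_h)+f(x_{h+1})$. Its conditional mean $g(z)$ is linear in $\varphi_h(z)$. A *weight* is a positive function $v(z)$, and it is *valid* for $y$ if $v\ge\mathrm{Var}_hf$. Targets and weights are always fixed before the data are collected.

Given a batch of independent episodes with stage-$h$ data $(z_i,y_i)$, let $\Lambda=\sum_i\varphi_h(z_i)\varphi_h(z_i)^\top/v(z_i)$. The *estimate* and the *leverage* of the batch at $z$ are
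$$\varphi_h(z)^\top\Lambda^\dagger\sum_i\frac{\varphi_h(z_i)y_i}{v(z_i)}\qquad\text{and}\qquad\ell(z)=\frac{\varphi_h(z)^\top\Lambda^\dagger\varphi_h(z)}{v(z)}.$$
We set $\ell(z)=\infty$ if $\varphi_h(z)$ is outside the range of $\Lambda$.

The routine $\mathrm{Fit}(\pi,h,y,v,n)$ collects $m$ batches of $n$ episodes of $\pi$ and returns two functions:

- $\hat g(z)$, the median of the $m$ estimates, clipped to $[0,1]$;
- the *uncertainty* $u(z)\in(0,1]$, the minimum of $1$ and the $(3m/4)$-th smallest leverage.

The uncertainty does not depend on $y$, and it can be computed for all stages from the same episodes.

**Proposition 2.** *On $\mathcal G$, we have $\mathbb E^\pi[u(z_h)]\le16d/n$. If $v$ is valid, then also $|\hat g-g|\le3\sqrt{vu}+u$ everywhere.*

### 3.2 Exploration via multiplicative updates

Algorithm 1 applies (3) to the sum of the uncertainty and a given reward $b$. The values involved are small, so they must be estimated to multiplicative accuracy. The innermost loop achieves this by using each upper confidence bound as the weight for the next fit.

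> **Algorithm 1: Design$(v,b,B,n)$**
>
> Set $J=BHm$ and $\eta=1/(4BH)$. For $k=1,\dots,J$:
>
> 1. From $m$ batches of $n$ episodes of $\pi_k$, compute the uncertainties $u_{k,h}$ with weights $v_h$. Set $\rho_k=(u_k+b)/(2H)$.
> 2. For $h=H,\dots,1$:
>    - Set $U^0=1$. For $i=1,\dots,m$, compute $(\hat g^i,u^i)=\mathrm{Fit}(\pi_k,h,V_{k,h+1}(x_{h+1}),U^{i-1},nH/\eta)$ and set $U^i=\hat g^i+3\sqrt{U^{i-1}u^i}+u^i$.
>    - Set $Q_{k,h}=\rho_{k,h}+\min\{U^m,(H-h)/H\}$, and define $V_{k,h}$ by (3).
> 3. Define $\pi_{k+1}$ by (3).
>
> **Result:** $\pi_1,\dots,\pi_J$ and the harmonic mean $\bar u=J/\sum_k(1/u_k)$.

After a call to Design, the routine $\mathrm{Deploy}(q)$, with $q\ge m$, collects $m$ new batches. Each batch consists of $q$ sub-batches of $n$ episodes from each $\pi_k$, for a total of $mqJn$ episodes. For each requested target, it returns the median $\hat g$ of the $m$ estimates, clipped to $[0,1]$. The estimates use the weights $v$ of the design.

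**Proposition 3.** *Let $B,n$ be positive integers and $0\le b\le\min\{1,Bd/n\}$. Design uses between $4B^2H^4m^3n$ and $5B^2H^4m^3n$ episodes. On $\mathcal G$, every admissible $\pi$ satisfies*
$$\langle\mu^\pi,\bar u+b\rangle\le\frac1J\sum_k\langle\mu^{\pi_k},b\rangle+\frac{700dH}{n}.\tag{4}$$
*Moreover, for a stage-$h$ target for which $v_h$ is valid, the output of $\mathrm{Deploy}(q)$ satisfies*
$$|\hat g-g|\le9\sqrt{\frac{v_h\bar u_h}{qJ}}+2\bar u_h.\tag{5}$$

### 3.3 From exploration to low regret

The routine $\mathrm{Prune}(N)$ discards clearly suboptimal actions. It calls $\mathrm{Design}(1,0,1,N)$ and sets $w=3\sqrt{\bar u}$. Then, for $h=H,\dots,1$, it makes a new call to $\mathrm{Deploy}(m)$ with the four stage-$h$ targets
$$r_h+V^+_{h+1},\qquad r_h+V^-_{h+1},\qquad V^+_{h+1},\qquad(V^+_{h+1})^2.$$
From the respective estimates $\hat g^+,\hat g^-,\hat g',\hat g''$, it defines
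$$Q_h^\pm=\mathrm{clip}_{[0,(H-h+1)/H]}(\hat g^\pm\pm w_h),\qquad V_h^\pm(x)=\max_{a\text{ admissible}}Q_h^\pm(x,a),$$
$$v_h=\max\{0,\hat g''-(\hat g')^2\}+3w_h.$$
Finally, it removes every action with $Q_h^+(x,a)<\min\{V_h^-(x),V_h^+(x)\}$, and returns $V=V^+$ and $v$.

**Proposition 4.** *$\mathrm{Prune}(N)$ uses between $4H^4m^3N$ and $6H^4m^3N$ episodes. Suppose that $\pi^*$ is admissible before the call, and let $\zeta=2^{18}dH^4/N$. On $\mathcal G$, the following hold after the call. The policy $\pi^*$ is admissible, $v_h\ge\mathrm{Var}_hV_{h+1}$, and the slack $c$ of $V$ lies in $[0,1]$ on admissible pairs. Every admissible $\pi$ satisfies*
$$\Delta(\pi)\le\sqrt\zeta,\qquad\langle\mu^\pi,c^2\rangle\le\zeta/H,\qquad\langle\mu^\pi,v\rangle\le2+3\sqrt\zeta.$$

Pruning alone gives the right dependence on $d$ and $K$. To obtain the right power of $H$ as well, Algorithm 2 spends most of its episodes on a second design. This design is weighted by the variance bounds $v$, and it penalizes each policy by an estimate $\hat c$ of its slack.

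> **Algorithm 2: MQL**
>
> Make all actions admissible. Set $\hat c=0$, $B=2^{19}H^{14}m^4$ and $T_\varepsilon=\min\{1,B\varepsilon/H\}$. For $\varepsilon=1,\frac12,\frac14,\dots$, stopping as soon as $K$ episodes have been played:
>
> 1. Compute $(V,v)=\mathrm{Prune}(N)$ with $N=\lceil d(2^{22}H^4+H^{-10}m^{-4}\varepsilon^{-2})\rceil$.
> 2. Call $\mathrm{Design}(v,b,B,n)$ with $b=2^{-14}(T_\varepsilon-\hat c)$ and $n=2^{14}dH/\varepsilon$.
> 3. Call $\mathrm{Deploy}(q)$ once, with $q=\max\{m,\lceil2^{10}/(J\varepsilon)\rceil\}$, to obtain estimates $\hat g_h$ for the targets $r_h+V_{h+1}$ at all stages.
> 4. Set $\hat c_h=\mathrm{clip}_{[0,T_{\varepsilon/2}]}(V_h-\hat g_h)$.

None of these functions is stored as a table. The algorithm keeps the vectors and matrices of its $O(HK)$ regressions. Every function at $(h,x)$, including the admissible set, is determined by these, by the features at $(h,x)$, and by earlier functions at the same $(h,x)$. One chronological pass therefore evaluates them all. The algorithm uses $\mathrm{poly}(d,A,H,K)$ arithmetic operations, comparisons and square roots.

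## 4 ANALYSIS

**Reduction of the state space.** Call a learner *feature-based* if it uses a state $x$ at stage $h$ only through the tuple $(\varphi_h(x,a))_a$. MQL has this property.

**Proposition 5.** *Fix $d,A,H,K$. Suppose that a feature-based learner has regret at most $\beta$ in every linear MDP with $S+1$ states. Then it has regret at most $\beta+2H$ in every linear MDP.*

**Regret of MQL.** Our main result is the following.

**Theorem 1.** *Under Assumption 1, MQL runs in time $\mathrm{poly}(d,A,H,K)$ and satisfies*
$$\mathrm{Reg}_K\lesssim\sqrt{dH^3K\iota}+dH^{41}\iota^{14},\qquad\iota=\log(AdHK).$$

We have not optimized the exponents in the second term. That term can be avoided altogether at the price of a larger power of $H$ in the first.

**Theorem 2.** *Under Assumption 1, calling $\mathrm{Prune}(4^j)$ for $j=0,1,2,\dots$ gives $\mathrm{Reg}_K\lesssim H^5\iota^{3/2}\sqrt{dK}$ for every $K$.*

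**Optimality.** The next result places several copies of the construction of Zhou et al. (2021) side by side.

**Theorem 3.** *Let $H\ge2$, $2\le A\le2^{d-2}$ and $K\ge dH\log_2A$. Every learner has $\mathrm{Reg}_K\gtrsim\sqrt{dH^3K\log A}$ in some linear MDP.*

For $2\le A\le2^{d-2}$ and $K\ge d\cdot\mathrm{poly}(H,\iota)$, Theorems 1 and 3 determine the minimax regret up to a factor of $\sqrt{\iota/\log A}$. This range includes both the tabular rate and the rate $d\sqrt{H^3K}$.

**Sample complexity.** By Theorem 1, a policy drawn uniformly from those played has $\mathbb E[\Delta]\le\varepsilon$ after
$$K=O\big(dH\iota/\varepsilon^2+dH^{40}\iota^{14}/\varepsilon\big)\tag{6}$$
episodes. This also applies to the model in which Q-REPS was analyzed.

**Corollary 1.** *Consider a $\gamma$-discounted linear MDP with rewards in $[0,1]$ and resets to the initial distribution. For $\varepsilon\in(0,1)$, MQL finds a nonstationary policy whose normalized discounted return is $\varepsilon$-optimal in expectation. The number of transitions is*
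$$\widetilde O\left(\frac{d\log A}{(1-\gamma)^2\varepsilon^2}\right)+\frac d\varepsilon\,\mathrm{poly}\Big(\frac1{1-\gamma},\log\frac{Ad}{\varepsilon}\Big).$$

To see this, take $H=\lceil\log(2/\varepsilon)/(1-\gamma)\rceil$ and $r_h=\gamma^{h-1}r/H$. The normalized discounted return of any policy exceeds $(1-\gamma)HR(\pi)$ by an amount in $[0,\varepsilon/2]$. It remains to apply (6) with accuracy $\varepsilon/(2(1-\gamma)H)$.

## 5 CONCLUSION

With polynomially many actions, a linear MDP with $d$ features has the same leading regret, up to logarithms, as a tabular MDP with $d$ state-action pairs. This rate is attained by explicit policy updates and convex regression.

**Limitations of our theory.** The lower-order term in Theorem 1 has a high degree in $H$, and we do not know whether it can be removed without affecting the leading term. We assume exact linearity and a fixed initial distribution, whereas several earlier algorithms tolerate misspecification or adversarial initial states. Earlier bounds remain preferable when $\log A\gg d$. Corollary 1 does not exploit the stationarity of the dynamics, and we do not claim that its dependence on $\gamma$ is optimal.

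**Limitations of our algorithm.** Like Q-REPS, MQL keeps all of its past Q-functions. It also uses exact linear algebra, and its constants were chosen to simplify the proofs. We have not evaluated it empirically.

**The multiplicative update.** Proposition 1 does not use linearity. It needs only optimistic evaluations of nonnegative rewards, so it may be useful for exploration with other function classes.

## A Omitted proofs

### A.1 The proof of Proposition 1

Let $\tilde Q$ and $\tilde V$ be the geometric means of the $Q_k$ and the $V_k$. The geometric mean is monotone, concave and positively homogeneous on $\mathbb R_+^J$, and hence superadditive. Therefore
$$\tilde Q_h\ge\tilde\rho_h+P_h\tilde V_{h+1}.$$
For an admissible pair, the update (3) telescopes:
$$\left(\frac{\tilde Q_h(x,a)}{\tilde V_h(x)}\right)^J=\frac{\pi_{J+1,h}(a|x)}{\pi_{1,h}(a|x)}\le A.$$
Thus $(\tilde Q,\tilde V)$ satisfies the constraints of (1) for the reward $\tilde\rho$ on admissible pairs, up to a factor of $A^{1/J}$. By backward induction, the stage-$h$ value of any admissible policy for this reward is at most $A^{(H-h+1)/J}\tilde V_h$. The claim follows from $\tilde V_1\le\frac1J\sum_kV_{k,1}$. ∎

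### A.2 The event $\mathcal G$ and the proof of Proposition 2

We first record three facts about a single batch. With $\psi(z)=\varphi_h(z)/\sqrt{v(z)}$,
$$1/\ell(z)=\min\{\theta^\top\Lambda\theta:\langle\theta,\psi(z)\rangle=1\}.\tag{7}$$
In particular, $1/\ell(z)$ is superadditive when batches are pooled.

Second, suppose that the batch consists of $n$ i.i.d. pairs and that $z$ is an independent copy. By (7), the leverage of $z$ in the batch enlarged by $z$ is $\ell(z)/(1+\ell(z))$, read as $1$ if $\ell(z)=\infty$. The $n+1$ leverages in the enlarged batch are exchangeable, and their sum is the rank of its matrix, which is at most $d$. Hence
$$\mathbb E\min\{1,\ell(z)\}\le2d/n.\tag{8}$$

Third, given the stage-$h$ pairs of a batch, the $y_i$ are independent with means $g(z_i)$. If $v$ is valid and $\ell(z)<\infty$, the estimate at $z$ is then conditionally unbiased, with variance at most $v(z)\ell(z)$.

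A *group* is any of the following: the $m$ batches of a call to Fit, of step 1 of Design, or of a call to Deploy; or the $q$ sub-batches drawn from one policy within one batch of Deploy. Given the history before a group, its members are i.i.d. The schedule is deterministic, and at most $2K$ groups are completed within $K$ episodes.

Fix a group, a stage at which it is used, and a pair $z$. Let $\ell$ be the leverage at $z$ of one member, let $\bar\ell(z)=\mathbb E\min\{1,\ell\}$, and let $t(z)\in(0,\infty]$ be the smallest median of $\ell$. A member has each of the following properties with at most the stated probability.

- **(E1)** $\ell<\infty$ and the estimate errs by more than $3\sqrt{v(z)\ell}$. The probability is at most $1/9$ when $v$ is valid, by Chebyshev's inequality.
- **(E2)** $\min\{1,\ell\}>8\bar\ell(z)$. The probability is at most $1/8$, by Markov's inequality.
- **(E3)** $\ell<t(z)$. The probability is at most $1/2$.
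- **(E4)** $\ell>t(z)$. The probability is at most $1/2$.

Let $\mathcal G$ be the event that, for all groups, stages and pairs, the fraction of members with each property exceeds its probability by at most $1/8$. Property (E1) is included for each target with a valid weight, and there are at most four targets per stage. By Hoeffding's inequality,
$$\mathbb P(\mathcal G^c)\le14KH|\mathcal X|A\,e^{-m/32}\le1/K\qquad\text{when }|\mathcal X|\le S+1.$$

Now consider a call to Fit on $\mathcal G$. At most a quarter of the batches have (E2), so $u\le8\bar\ell$. Together with (8), this proves the first claim.

If $u(z)=1$, the second claim holds because $\hat g,g\in[0,1]$. Otherwise, at least three quarters of the batches have $\ell(z)\le u(z)$, and fewer than a quarter have (E1). More than half of the estimates are then within $3\sqrt{v(z)u(z)}$ of $g(z)$, and so is their clipped median. ∎

### A.3 The proof of Proposition 3

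The number of episodes is $J(mn+4BH^3m^2n)$, which lies in the stated range.

*The evaluation step.* Since $0<\rho_k\le1/H$, we have $0<Q_{k,h}\le(H-h+1)/H$. Fix $k,h$ and put $g=P_hV_{k,h+1}$. As $V_{k,h+1}\in[0,1]$, any weight that is at least $g$ is valid. Induction on $i$ with Proposition 2 gives
$$g\le U^i\le g+6\sqrt{U^{i-1}u^i}+2u^i\le g+\eta U^{i-1}+\frac{10}\eta u^i.$$
The lower bound and $g\le(H-h)/H$ verify the hypothesis of Proposition 1. Unrolling the upper bound gives
$$U^m\le\frac g{1-\eta}+e_{k,h},\qquad e_{k,h}=\eta^m+\frac{10}\eta\sum_{i=1}^m\eta^{m-i}u^i.$$
We have $\eta\le1/4$, and $\eta^m\le1/(Hn)$ because $n\le K\le4^m$. Proposition 2 therefore yields
$$\mathbb E^{\pi_k}[e_{k,h}(z_h)]\le\frac1{Hn}+\frac{10}\eta\cdot\frac43\cdot\frac{16d\eta}{nH}\le\frac{215d}{nH}.$$
It also yields $\langle\mu^{\pi_k},u_k\rangle\le16dH/n$. Unrolling over the stages,
$$2H\langle\nu,V_{k,1}\rangle\le\frac{2H\langle\mu^{\pi_k},\rho_k+e_k\rangle}{(1-\eta)^H}\le\frac{\langle\mu^{\pi_k},b\rangle+446dH/n}{(1-\eta)^H}.$$

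*The bound (4).* The geometric mean is superadditive and dominates the harmonic mean, so $2H\tilde\rho\ge\bar u+b$. Since $m\ge32\log A$,
$$A^{H/J}(1-\eta)^{-H}\le\exp\Big(\frac1{32B}+\frac1{3B}\Big)\le1+\frac1{2B}.$$
Proposition 1 now gives
$$\langle\mu^\pi,\bar u+b\rangle\le\Big(1+\frac1{2B}\Big)\Big(\frac1J\sum_k\langle\mu^{\pi_k},b\rangle+\frac{446dH}n\Big).$$
As $\langle\mu^{\pi_k},b\rangle\le BdH/n$, this implies (4).

*The bound (5).* Fix $h,z$ and drop them from the notation. The bound is trivial if $\bar u>1/2$, so assume $\bar u\le1/2$. Let $t_k$ be the smallest median of the leverage of $n$ episodes of $\pi_k$.

In step 1 of Design, at most $5/8$ of the batches have (E3). Thus $u_k\ge t_k$ whenever $u_k<1$. In each batch of Deploy, at most $5/8$ of the sub-batches from $\pi_k$ have (E4), so at least $q/4$ have leverage at most $t_k$. By superadditivity, the leverage $\ell$ of every batch of Deploy satisfies
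$$\frac1\ell\ge\frac q4\sum_{k:u_k<1}\frac1{u_k}\ge\frac q4\Big(\frac J{\bar u}-J\Big)\ge\frac{qJ}{8\bar u}.$$
Fewer than half of these batches have (E1). Their clipped median therefore errs by at most $3\sqrt{8v\bar u/(qJ)}$. ∎

### A.4 The proof of Proposition 4

The calls to Deploy add $H^2m^3N$ episodes to those of Design, which gives the count.

Call a policy *old* if it was admissible before the call, and put $\xi=700dH/N$. By (4), every old $\pi$ has $\langle\mu^\pi,w^2\rangle\le9\xi$. All four targets lie in $[0,1]$, so the weight $1$ is valid. Since $qJ\ge81$ and $\bar u\le1$, (5) shows that each estimate errs by at most $w_h$. Consequently,
$$0\le Q_h^+-r_h-P_hV_{h+1}^+\le2w_h,\qquad0\le r_h+P_hV^-_{h+1}-Q_h^-\le2w_h,\tag{9}$$
$$\mathrm{Var}_hV_{h+1}\le v_h\le\mathrm{Var}_hV_{h+1}+6w_h.\tag{10}$$
Because $\pi^*$ is old, backward induction in (9) gives $Q^-\le Q^*\le Q^+$ and $V^-\le V^*\le V^+$. Hence no action of $\pi^*$ is removed.

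Let $D=V^+-V^-$, and let $\pi^+$ be an old policy that is greedy for $Q^+$. By (9),
$$0\le D_h(x)\le4\,\mathbb E^{\pi^+}\Big[\sum_{s\ge h}w_s(z_s)\Bigm|x_h=x\Big].$$
If $\pi$ is old, so is the policy that follows $\pi$ before stage $h$ and $\pi^+$ from then on. The Jensen and Cauchy–Schwarz inequalities thus give $\mathbb E^\pi[D_h(x_h)^2]\le144H\xi$.

A pair that remains admissible has $V^-\le Q^+\le V^+$. By (9), its slack satisfies $0\le c\le D+2w$, and also $c\le V\le1$. For admissible $\pi$, we obtain
$$\langle\mu^\pi,c^2\rangle\le288H^2\xi+72\xi\le\zeta/H.$$
By (2), $V\ge V^*$ and Cauchy–Schwarz, it follows that $\Delta(\pi)\le\langle\mu^\pi,c\rangle\le\sqrt\zeta$.

Finally, shifting the index of summation and using $V\in[0,1]$,
$$\sum_h\mathbb E^\pi[\mathrm{Var}_hV_{h+1}]\le\sum_h\mathbb E^\pi\big[V_h(x_h)^2-(P_hV_{h+1})(z_h)^2\big]\le2\langle\mu^\pi,r+c\rangle\le2+2\sqrt\zeta.$$
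Since $6\langle\mu^\pi,w\rangle\le18\sqrt{H\xi}\le\sqrt\zeta$, the last claim follows from (10). ∎

### A.5 The proof of Proposition 5

Let $M$ be a linear MDP. We construct a random linear MDP with $S+1$ states that generates almost the same observations.

*A dominating distribution.* For each $h<H$, choose at most $d$ pairs $z_{h,j}$ whose features form a basis of maximal volume for the span of $\varphi_h$. By Cramer's rule, every $\varphi_h(z)$ equals $\sum_j\lambda_j\varphi_h(z_{h,j})$ with $|\lambda_j|\le1$. It follows that $P_h(\cdot|z)=\sum_j\lambda_jP_h(\cdot|z_{h,j})$ and $\sum_j\lambda_j=1$.

Let $\nu_{h+1}$ be the average of the distributions $P_h(\cdot|z_{h,j})$. Then $P_h(\cdot|z)$ has a density $p_{h+1}(\cdot|z)\le d$ with respect to $\nu_{h+1}$, and this density is linear in $\varphi_h(z)$. Put $\nu_1=\nu$ and $p_1=1$.

*The small MDP.* Draw $Y_{h,1},\dots,Y_{h,S}\sim\nu_h$ independently for all $h\le H$, and let $Y_{h,0}$ be a fixed state. Put $\tau=1/(4HK^2)$ and $\bar p_h(z)=\frac1S\sum_{i=1}^Sp_h(Y_{h,i}|z)$. Let $\mathcal E$ be the event that $|\bar p_{h+1}(z_{h,j})-1|\le\tau/d$ for all $h,j$. On $\mathcal E$, linearity gives $\bar p_h\le1+\tau$ everywhere.

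On this event, define an MDP $M_Y$ on $\{0,\dots,S\}$ as follows.

- State $i$ at stage $h$ has the label $Y_{h,i}$, and inherits the features and rewards of its label.
- From a pair labeled $z$ at stage $h<H$, the next state is $i\ge1$ with probability $(1-\tau)p_{h+1}(Y_{h+1,i}|z)/S$, and is $0$ otherwise.
- The initial state is drawn in the same way using $p_1$, and the last transition leads to $0$.

Since constants are linear in the features, $M_Y$ satisfies Assumption 1.

*Comparing the observations.* Condition on any values of at most $K$ of the samples at each stage. Then
$$\mathbb E\big[(\bar p_{h+1}(z_{h,j})-1)^2\big]\le d/S+(Kd/S)^2\le2d/S.$$
So the conditional probability that $\mathcal E$ fails is at most $Hd\cdot(2d/S)(d/\tau)^2=1/(2K)$.

Fix the learner's random seed and a sequence of $KH$ states that has probability $\alpha$ in $M$. Consider the event that $\mathcal E$ holds and that the run in $M_Y$ visits distinct nonzero states at each stage, labeled by this sequence. Sum its probability over the choices of indices, of which there are at least $(S-K)^{KH}$. Each visited label contributes a factor $\nu_h(x)\cdot(1-\tau)p_h(x|z)/S$. The event therefore has probability at least
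$$\alpha(1-\tau)^{KH}(1-K/S)^{KH}\Big(1-\frac1{2K}\Big)\ge\alpha\Big(1-\frac1K\Big).$$
Thus the law of the labels, restricted to $\mathcal E$, dominates $1-1/K$ times the law of the states in $M$. For the total reward $W\in[0,K]$, this gives
$$\mathbb E\big[\mathbb 1_{\mathcal E}\,\mathbb E_{M_Y}W\big]\le\mathbb E_MW+1.$$
The same calculation for one episode of $\pi^*$, applied to the labels, shows that the optimal returns satisfy $\mathbb E[\mathbb 1_{\mathcal E}R^*(M_Y)]\ge R^*(M)-1/K$. Hence
$$KR^*(M)-\mathbb E_MW\le\mathbb E\big[\mathbb 1_{\mathcal E}\big(KR^*(M_Y)-\mathbb E_{M_Y}W\big)\big]+2\le\beta/H+2.\qquad∎$$

### A.6 The proofs of Theorems 1 and 2

The running time was established in Section 3.3. By Proposition 5, we may assume $|\mathcal X|=S+1$. The complement of $\mathcal G$ then contributes at most $H$ to the regret, so we work on $\mathcal G$. By Proposition 4, $\pi^*$ stays admissible throughout. The *loss* of a set of episodes is the sum of $\Delta$ over the policies played in them.

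In the phase of MQL with accuracy $\varepsilon$, the choice of $N$ gives
$$\zeta\le\min\{1/16,\,B\varepsilon^2/2\}.\tag{11}$$
Also, $0\le\hat c\le T_\varepsilon$ in step 2, so $0\le b\le\min\{1,Bd/n\}$ and Proposition 3 applies.

**Lemma 1.** *At the start of the phase with accuracy $\varepsilon$, every admissible $\pi$ satisfies*
$$\big|\langle\mu^\pi-\mu^{\pi^*},\hat c\rangle-\Delta(\pi)\big|\le2\varepsilon+\Delta(\pi)/2.\tag{12}$$
*The policies returned in step 2 satisfy $\bar\Delta:=\frac1J\sum_k\Delta(\pi_k)\le1408\varepsilon$.*

*Proof.* Inequality (12) holds for $\varepsilon=1$ and $\hat c=0$. Suppose that it holds at the start of a phase. It still holds after step 1, which only removes policies. Since $dH/n=2^{-14}\varepsilon$, (4) and (12) give, for every admissible $\pi$,
$$2^{14}\langle\mu^\pi,\bar u\rangle\le700\varepsilon+\langle\mu^\pi,\hat c\rangle-\frac1J\sum_k\langle\mu^{\pi_k},\hat c\rangle\le704\varepsilon+\frac32\Delta(\pi)-\frac12\bar\Delta.$$
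Taking $\pi=\pi^*$ proves $\bar\Delta\le1408\varepsilon$. For general $\pi$, we obtain $\langle\mu^\pi,\bar u\rangle\le(\varepsilon+\Delta(\pi))/16$.

By Proposition 4 and (11), the weights in step 3 are valid and $\langle\mu^\pi,v\rangle\le3$. Let $g_h=r_h+P_hV_{h+1}$. Using (5), Cauchy–Schwarz and $qJ\ge2^{10}/\varepsilon$,
$$\langle\mu^\pi,|\hat g-g|\rangle\le9\sqrt{\frac{3\varepsilon(\varepsilon+\Delta(\pi))}{2^{14}}}+\frac{\varepsilon+\Delta(\pi)}8\le\frac{\varepsilon+\Delta(\pi)}4.$$

Let $c=V-g$ be the slack, which lies in $[0,1]$ on admissible pairs. Because $\max\{0,c-T\}\le c^2/(4T)$ for all $T>0$, clipping $c$ at $T_{\varepsilon/2}$ changes it by at most $Hc^2/(2B\varepsilon)$. By Proposition 4 and (11), the new estimate satisfies
$$\langle\mu^\pi,|\hat c-c|\rangle\le\frac{\varepsilon+\Delta(\pi)}4+\frac{\zeta}{2B\varepsilon}\le\frac\varepsilon2+\frac{\Delta(\pi)}4.$$
By (2), $\langle\mu^\pi-\mu^{\pi^*},c\rangle=\Delta(\pi)$. Applying the last display to $\pi$ and to $\pi^*$ bounds the left side of (12) by $\varepsilon+\Delta(\pi)/4$. This proves (12) for the next phase. ∎

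*Proof of Theorem 1.* We bound the loss of each step of a phase. Losses are nonnegative, so the bounds also cover a step that is interrupted.

In the first phase, step 1 has loss at most $6H^4m^3N\lesssim dH^8m^3$. In later phases, its policies have survived a call to Prune with parameter at least $N/4$. Its loss is then at most
$$6H^4m^3N\cdot2^{10}H^2\sqrt{d/N}\lesssim H^6m^3\sqrt{dN}\lesssim dH^8m^3+dHm/\varepsilon.$$

Step 2 uses at most $5B^2H^4m^3n\lesssim dH^{33}m^{11}/\varepsilon$ episodes. Each has $\Delta\le\sqrt\zeta\lesssim H^7m^2\varepsilon$, so the loss is $O(dH^{40}m^{13})$.

Step 3 uses $mqJn\le m^2Jn+2^{24}dHm/\varepsilon^2$ episodes, divided equally among the $\pi_k$. By Lemma 1, its loss is $O(dH^{16}m^7+dHm/\varepsilon)$.

The phase with $\varepsilon=2^{-j}$ thus has loss $O(dHm2^j+dH^{40}m^{13})$. A completed step 3 uses at least $2^{24}dHm/\varepsilon^2$ episodes. So if phase $j\ge1$ is reached, then $2^j\le\sqrt{K/(dHm)}$, and in particular $j\le m$. The total loss is $O(\sqrt{dHmK}+dH^{40}m^{14})$. Multiplying by $H$ proves the theorem. ∎

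*Proof of Theorem 2.* As above, the call $\mathrm{Prune}(4^j)$ has loss $O(H^6m^3\sqrt d\,2^j)$. If call $j\ge1$ is reached, then $K\ge H^4m^34^j$. Summing over the calls gives loss $O(H^4m^{3/2}\sqrt{dK})$. If only the first call is reached, then $K\le6H^4m^3$, and the trivial bound $K$ is already of this order. Multiplying by $H$ proves the theorem. ∎

### A.7 The proof of Theorem 3

Let $k=\lfloor\log_2A\rfloor$ and $L=\lfloor(d-2)/k\rfloor$, so that $d/6\le kL\le d-2$. Identify the actions with $\{\pm1\}^k$, duplicating some if necessary. Put $\delta=\sqrt{L/(64HK)}$. The condition on $K$ ensures that $k\delta\le1/(4H)$.

There are $L$ waiting states with reward $0$, and an absorbing state with reward $1/H$. Episodes start at a uniform waiting state. An instance is specified by vectors $\theta_{h,s}\in\{\pm1\}^k$. From waiting state $s$ at stage $h$, action $a$ leads to the absorbing state with probability
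$$\frac1{2H}+\delta\langle\theta_{h,s},a\rangle\in\Big[\frac1{4H},\frac3{4H}\Big],$$
and to a uniform waiting state otherwise. Take the features $(e_s\otimes a,1,0)$ at waiting states and $(0,0,1)$ at the absorbing state, padded with zeros to dimension $d$. Then Assumption 1 holds.

Under any policy, a waiting agent is still waiting at the end with probability at least $1/4$. This has two consequences. First, $1/(4L)\le\mathbb P(x_h=s)\le1/L$. Second, for $h\le H/2$, the optimal value of the absorbing state at stage $h+1$ exceeds that of every waiting state by at least $1/8$. Since $\Delta(\pi)=\sum_h\mathbb E^\pi[V_h^*(x_h)-Q_h^*(z_h)]$, we get
$$\Delta(\pi)\ge\frac\delta4\sum_{h\le H/2}\sum_{s=1}^L\sum_{i=1}^k\mathbb P^\pi(x_h=s,\ a_{h,i}\ne\theta_{h,s,i}).\tag{13}$$

Pair the instances that differ only in $\theta_{h,s,i}$. A visit to $(h,s)$ contributes at most $(2\delta)^2\cdot8H$ to the relative entropy between the two laws of the history. The expected number of visits is at most $K/L$, so the relative entropy is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

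Given the earlier episodes and the learner's random seed, the current episode has the same law up to $(x_h,a_h)$ in both instances. On the event $x_h=s$, the coordinate $a_{h,i}$ is wrong in exactly one of them. In each episode, the two probabilities of error therefore sum to at least $\frac12\cdot\frac1{4L}$. Averaging (13) over all instances and summing over episodes, some instance has
$$\mathrm{Reg}_K\ge H\cdot K\cdot\frac\delta4\cdot\Big\lfloor\frac H2\Big\rfloor\cdot\frac{Lk}{16L}\gtrsim k\sqrt{LH^3K}\gtrsim\sqrt{dH^3K\log A}.\qquad∎$$
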